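# Learning and Unlearning in Deep Low-Rank Matrix Factorization: The Full Trajectory of RMSProp

Claude

*Autonomous unpublished manuscript*

**Abstract**—The low-rank bias of deep matrix factorization (DMF) is a standard model of implicit regularization. Cao et al. observed that DMF trained with scalar RMSProp completes a rank-$R$ matrix in $R$ stages, and conjectured that the dynamics then converges. We determine the whole trajectory, at every depth, in the limit of small learning rate, large dimension and small initialization. The $R$ stages occur and recover the matrix, but the recovery is temporary. With the training loss still near zero, RMSProp goes through $R$ further stages that remove the learned singular values from the top down. After an explicit number of iterations, the prediction on the missing entries is $-p/(1-p)$ times the truth, where $p$ is the sampling rate. The final error exceeds that of the zero matrix and grows with the amount of data. Reducing the learning rate only postpones this outcome, although gradient flow from the same initialization keeps the correct matrix forever.

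## I. Introduction

Overparameterized networks can fit their training data in many ways, and the optimizer decides which fit is returned. This choice is called implicit regularization. Deep matrix factorization (DMF) [2] is a convenient model for it, because the desired outcome is clear: a partially observed low-rank matrix should be completed correctly.

One line of theory studies the descent from a small initialization. There, singular values are learned one at a time and the trajectory moves from saddle to saddle [3]–[6]. Cao et al. [1] asked what happens under the discrete dynamics used in practice. They trained DMF with a scalar form of RMSProp, which [5] had used to simulate gradient flow. They found $R$ saddle point escaping (SPE) stages for a rank-$R$ target, and conjectured that the dynamics converges after the last one.

A second line of theory studies what discrete steps do once the loss is small. Normalized gradient descent oscillates across the set of minimizers and slowly reduces the sharpness, that is, the largest Hessian eigenvalue [7]. The same holds for RMSProp-type schedules whose memory diverges as the learning rate vanishes [8]. Both results assume that the top eigenvalue is simple. Central flows [9] predict this drift heuristically without that assumption. Recent work also gives Lyapunov criteria for normalized descent [10] and analyzes the oscillations of coordinatewise RMSProp and Adam [11], [12].

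These results do not say whether the late drift preserves the matrix found by the early stages. One might expect that it does, since minimizing the suitably scaled *trace* of the Hessian recovers low-rank matrices [13], [14]. On the other hand, norm and sharpness biases can conflict [15]. A late collapse of test accuracy has also been observed in experiments [16] and constructed using weight decay [17].

In this work, we follow RMSProp on deep matrix completion from initialization through both phases and obtain its output in closed form. It recovers the target in $R$ stages. It then unlearns the target in $R$ stages, and ends by predicting a *negative* multiple of the missing entries. No weight decay or label noise is involved.

Compared with [7]–[9], the main novelty is that we solve the sharpness dynamics globally for a learning problem and compute its test error. We must also justify that dynamics under weaker hypotheses than in [7], [8]. Here the memory parameter is fixed, the oscillation begins far from equilibrium, and the leading eigenvalues collide.

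Section II specifies the model. Section III states the theorem and the three lemmas behind it. Section IV derives the reconstruction errors, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries and Model

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. The target is
$$M=\sum_{i=1}^R\sigma_i\mathbf u_i\mathbf v_i^\top\in\mathbb R^{d\times d},\qquad \sigma_1>\dots>\sigma_R>0,$$
written in its singular value decomposition. Its best rank-$k$ approximation is $M_k$. Each entry belongs to the observed set $\Omega$ independently with probability $p\in(0,1)$. The operator $P_\Omega$ sets all other entries to zero.

A DMF model of depth $L\ge2$ has parameters $\theta=(W_1,\dots,W_L)$, with $W_l\in\mathbb R^{d\times d}$, and output $W=W_L\cdots W_1$. Its residual and loss are
$$f(\theta)=P_\Omega(W-M)\in\mathbb R^\Omega,\qquad \ell(\theta)=\tfrac12|f(\theta)|^2.$$

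Put $\gamma=1-\beta$ and $V_{-1}=0$. We study the iteration
$$
\begin{aligned}
V_t&=\beta V_{t-1}+\gamma|\nabla\ell(\theta_t)|^2,\\
\theta_{t+1}&=\theta_t-\frac{\eta\,\nabla\ell(\theta_t)}{\sqrt{V_t/(1-\beta^{t+1})}+\varepsilon}+\eta^{3/2}\xi_t ,
\end{aligned}\tag{1}
$$
where the $\xi_t$ are independent standard Gaussian vectors.

This is Algorithm 1 of [1] with a vanishing perturbation. As in [7], the perturbation prevents an unstable direction from remaining unexcited. Its sum over $O(\eta^{-2})$ steps is $O(\eta^{1/2})$, and it does not appear in any limit below.

## III. Dynamical Analysis and Implicit Regularization

### A. Gradient Dynamics Near the Minimizers

Let $J=Df$ and $K=JJ^\top$. For a unit vector $Z$ put $\psi_Z=|J^\top Z|^2$, and define
$$\lambda=\lambda_{\max}(K)=\max_{|Z|=1}\psi_Z,\qquad \Phi=\log\lambda.$$
The set $\mathcal M=\{f=0,\ K\succ0\}$ is a manifold, on which $\lambda$ is the sharpness. Let $P_z$ be the orthogonal projection onto its tangent space at $z$.

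**Definition 1** (*Sharpness flow*). The sharpness flow is the absolutely continuous curve in $\mathcal M$ that satisfies
$$\dot z\in-\tfrac14\partial\Phi(z),\qquad \partial\Phi(z)=P_z\operatorname{conv}\{\nabla\log\psi_Z(z):\psi_Z(z)=\lambda(z)\}.\tag{2}$$

The flow exists locally and is unique, even when the top eigenvalue is multiple (Lemma 4).

Two more quantities describe its effect on DMF. For $u\ge0$, let $h(u)\in[0,\sigma_1]$ solve the first equation below, and define the *clipped target* $M^{(u)}$ by the second:
$$\sum_i\min\{\sigma_i,h(u)\}^2=(1-u)_+|M|^2,\qquad M^{(u)}=\sum_i\min\{\sigma_i,h(u)\}\,\mathbf u_i\mathbf v_i^\top.$$
For an initialization of scale $\alpha$, the *unlearning time* is
$$t_*=\frac{L}{L-1}\cdot\frac{p}{1-p}\cdot\frac{|M|^2}{\alpha^{2L-2}\,\eta^2}.\tag{3}$$

### B. Trajectory Analysis

**Assumption 1.** The quantities $L,R,p,\sigma_i$ are fixed, and $\|\mathbf u_i\|_\infty,\|\mathbf v_i\|_\infty\le d^{-1/3}$.

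**Assumption 2.** Initially $W_L=0$ and $W_l=\alpha O_l$ for $l<L$, where the $O_l$ are arbitrary orthogonal matrices.

**Assumption 3.** The parameter $\beta\in[0.99,1)$ is fixed, and $0\le\varepsilon\le\eta^2$.

Assumption 1 is a weak incoherence condition. Assumption 2 is a scaled form of the zero-asymmetric initialization [18], and it uses no information about $M$. Assumption 3 includes the value $\beta=0.99$ used in [1].

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C=C(L,p,\sigma)$ with the following property. For all $\delta,U>0$, the event described below satisfies*
$$\lim_{\alpha\to0}\ \liminf_{d\to\infty}\ \liminf_{\eta\to0}\ \mathbb P(\text{event})=1.$$

1. *(Learning.) There are times $t_1<\dots<t_R\le C/\eta$ with $|W(t_k)-M_k|\le\delta$. For $t\le t_R$, the output stays within $\delta$ of the polygonal path $0,M_1,\dots,M_R=M$.*

2. *(Unlearning.) For every $t\in[t_R,Ut_*]$,*
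$$\left|\,W(t)-P_\Omega M-P_{\Omega^c}\frac{M^{(t/t_*)}-pM}{1-p}\,\right|\le\delta .\tag{4}$$
*In particular, for $t_*\le t\le Ut_*$,*
$$\Big|P_{\Omega^c}W(t)+\frac p{1-p}P_{\Omega^c}M\Big|\le\delta.$$

3. *(Training loss.) For $C/\eta\le t\le Ut_*$ we have $\ell(\theta_t)=O(\eta^2)$, with a constant independent of $t$ and $\eta$.*

Each of the three limits is handled by one lemma. The first lemma holds for any smooth least-squares problem.

**Lemma 1** ($\eta\to0$). *Let $f$ be smooth and let Assumption 3 hold. Suppose that gradient flow from a noncritical point $\theta_0$ converges to $z_0\in\mathcal M$. Let $\Theta$ be its arclength parametrization, of length $\Lambda$, extended by the constant $z_0$. Suppose that the sharpness flow $z$ from $z_0$ exists on $[0,T]$. Then, in probability,*
$$\max_{t\le(\Lambda+1)/\eta}|\theta_t-\Theta(\eta t)|\to0,\qquad \max_{\Lambda/\eta\le t\le T/\eta^2}|\theta_t-z(\eta^2t)|\to0 .$$
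*With probability tending to one, $|f(\theta_t)|=O(\eta)$ for $(\Lambda+1)/\eta\le t\le T/\eta^2$.*

The second lemma reduces both flows to a fixed dimension. The reduced state is $\zeta=(c,b)\in\mathbb R^{L\times R}\times\mathbb R^R$. The number $c_{li}$ is the weight of mode $i$ in layer $l$. The number $b_i$ is the coefficient, in the last layer, of
$$\mathbf N_i=\frac{(P_\Omega-p)(\mathbf u_i\mathbf v_i^\top)}{\sqrt{p(1-p)}}.$$
This matrix can fit the observed entries of mode $i$. Its operator norm vanishes as $d\to\infty$, so using it costs no sharpness.

Set $c_{l0}=\alpha$ and $A=\alpha^{L-1}\sqrt{(1-p)/p}$, and define
$$m_i=\prod_lc_{li},\qquad e_i=m_i+Ab_i-\sigma_i,$$
$$S_{ij}=\sum_{l=1}^L\prod_{k>l}c_{ki}^2\prod_{k<l}c_{kj}^2,\qquad \bar\lambda=(1-p)\alpha^{2L-2}+p\max_{1\le i\le R,\ 0\le j\le R}S_{ij}.$$

The *reduced gradient flow* is the gradient flow of $\frac p2|e|^2$ started from $c_{li}=\alpha$ for $l<L$ and $c_{Li}=b_i=0$. It satisfies $\dot e_i=-p(|\nabla m_i|^2+A^2)e_i$, so it converges exponentially to a point of $\{e=0\}$. The *reduced sharpness flow* starts at that point. It is defined as in (2), using $\log\bar\lambda$ on the manifold $\{e=0\}$.

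**Lemma 2** ($d\to\infty$). *Fix $\alpha$ and $T$. With probability tending to one, the hypotheses of Lemma 1 hold for DMF, and $\Lambda$ is the length of the reduced gradient flow up to $o(1)$. Uniformly along the gradient flow, and along the sharpness flow on $[0,T]$,*
$$\Big|W-\sum_im_i\mathbf u_i\mathbf v_i^\top-\alpha^{L-1}\sum_ib_i\mathbf N_i\Big|=o(1),\tag{5}$$
*where $(m,b)$ is evaluated on the corresponding reduced flow.*

The third lemma solves the reduced flows.

**Lemma 3** ($\alpha\to0$). *The reduced gradient flow has length bounded uniformly for small $\alpha$. Along it, $\alpha^{L-1}b\to0$ uniformly, and the path of $m$ converges to the polygonal path that raises $m_1,\dots,m_R$ from $0$ to $\sigma_1,\dots,\sigma_R$ in that order. The reduced sharpness flow exists for all time, and*
$$m_i(u\,\eta^2t_*)\to\min\{\sigma_i,h(u)\}\quad\text{uniformly in }u\ge0.$$

Thus the mechanism is a transfer from $m$ to $b$. RMSProp replaces each low-rank mode by a flatter matrix with the same observed entries. Outside $\Omega$, that matrix has the opposite sign.

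## IV. Reconstruction Errors

The statements in this section hold in the limit of Theorem 1.

**Singular values.** The matrix that approximates $W(t)$ in (4) equals
$$M^{(u)}+\frac{(P_\Omega-p)(M-M^{(u)})}{1-p},\qquad u=t/t_*.$$
The second term has vanishing operator norm. The leading singular values are therefore $\min\{\sigma_i,h(u)\}$. The largest falls until it meets the second, and then both fall together. The $k$-th unlearning stage begins at
$$u=\sum_{i<k}(\sigma_i^2-\sigma_k^2)/|M|^2.$$
At $u=1$ the output has vanishing operator norm but Frobenius norm $\sqrt{p/(1-p)}\,|M|$. It is then far from every matrix of bounded rank.

**Relative error.** The error measure of [1] becomes
$$\mathrm{RLNE}=\frac{|W-M|}{|M|}\longrightarrow\frac{|M-M^{(u)}|}{\sqrt{1-p}\,|M|}.$$
It rises from $0$ to $1/\sqrt{1-p}$. At the sampling rate $p=0.3$ used in [1], the missing entries end at $-3/7$ of their true values and the RLNE ends at about $1.20$. Filling the missing entries with zeros gives about $0.84$. By Lemmas 2 and 3, gradient flow ends with RLNE tending to $0$.

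**Second-order criticality.** During unlearning, the gradient is $O(\eta)$ and the Hessian is bounded below by $-O(\eta)I$. Every iterate is thus an approximate second-order critical point. This property, which is the one analyzed in [1], does not distinguish the recovered matrix from the sign-reversed prediction.

## V. Conclusion

For the initialization considered here, DMF with scalar RMSProp has the $R$ SPE stages conjectured in [1], but it does not remain at their endpoint. The low-rank bias comes from the gradient flow that RMSProp follows for $O(1/\eta)$ steps. The regularizer contributed by the discrete steps is the sharpness, and it destroys the recovered matrix in order $1/\eta^2$ steps.

The theorem is an iterated limit and gives no finite-size rates. The time (3) is very long for small $\alpha$, so the result is consistent with the successful reconstructions reported in [1]. Gaussian initialization, coordinatewise RMSProp and the exactly unperturbed iteration are not covered.

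## Appendix

Auxiliary notation is local to each proof. We begin with a stability estimate that is used twice.

**Lemma 4.** *The flow (2) exists locally, is unique, and does not increase $\Phi$. Moreover, work in a ball on which $K\succeq\mu I$ and the first three derivatives of $f$ are bounded. Let $\hat z$ be a curve with $|f(\hat z)|\le\delta(\tau)$ such that*
$$\Phi(z')\ge\Phi(\hat z)-4\langle\dot{\hat z},z'-\hat z\rangle-C|z'-\hat z|^2-\delta(\tau)\tag{6}$$
*for all $z'\in\mathcal M$ in the ball. Then a solution $z$ of (2) in the ball satisfies*
$$\tfrac{d}{d\tau}|z-\hat z|^2\le C'\big(|z-\hat z|^2+\delta(\tau)\big).$$
*The constant $C'$ depends only on $C$, $\mu$ and the derivative bounds.*

*Proof.* The map $\partial\Phi$ is upper semicontinuous with compact convex values tangent to $\mathcal M$. Solutions therefore exist as long as they stay in a compact subset of $\mathcal M$ [21, Ch. 2].

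The functions $\log\psi_Z$ have uniformly bounded first and second derivatives. Taylor's formula for $f$ gives $|(I-P_z)(\theta-z)|\le C(|f(\theta)|+|\theta-z|^2)$. Hence, for $G\in\partial\Phi(z)$,
$$\Phi(\theta)\ge\Phi(z)+\langle G,\theta-z\rangle-C|\theta-z|^2-C|f(\theta)|.$$
Take $G=-4\dot z$ and $\theta=\hat z$, and add (6) with $z'=z$. This proves the estimate, and with it uniqueness. Taking $\theta=z(\tau-\epsilon)$ and letting $\epsilon\downarrow0$ proves monotonicity. ∎

The same proof applies to the reduced flow.

### Proof of Lemma 1

Constants in this proof may depend on everything except $\eta$ and $t$.

Condition each $\xi_t$ on $|\xi_t|\le\log(1/\eta)$. This changes the law of the first $T/\eta^2$ steps by $o(1)$ in total variation. Every step now has length $O(\eta)$.

After the initial descent, we work in a small compact neighborhood of $z([0,T])$ on which $K\succeq\mu I$. We stop the analysis if the iterates leave this neighborhood. Part 4 shows that they do so with vanishing probability.

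**Part 1: Arrival and a priori bounds.**

Away from critical points, $V_t/(1-\beta^{t+1})=|\nabla\ell(\theta_t)|^2+O(\eta)$. So (1) is a consistent Euler scheme for $\theta'=-\nabla\ell/|\nabla\ell|$. It follows $\Theta$ until it is within any prescribed distance $\delta$ of $z_0$.

From then on, put
$$s_t=\sqrt{V_t}/\eta,\qquad y_t=\sqrt\gamma\,K(\theta_t)^{1/2}f(\theta_t)/\eta.$$
Then $s_t^2=\beta s_{t-1}^2+|y_t|^2$. The gradient in (1) is multiplied by $1/s_t'$ for some $s_t'\in[s_t,s_t+2\eta]$. Taylor expansion gives
$$y_{t+1}=\big(I-K(\theta_t)/s_t'\big)y_t+\sqrt\eta\,\chi_t+O\big(\eta(1+|y_t|)\big),\qquad \chi_t=\sqrt\gamma K^{1/2}J\xi_t.\tag{7}$$

Since $|y_t|\le s_t'$, the first term has norm at most $\max\{(1-\mu/s_t')|y_t|,\ \|K\|\}$. Let $\Pi_t=\max\{|y_t|,\sqrt\gamma s_t/2\}$. If $\Pi_t$ exceeds a large constant and $\eta\Pi_t$ is small, then
$$|y_{t+1}|\le\Pi_t-c,\qquad \gamma s_{t+1}^2/4\le(\beta+\gamma/4)\Pi_t^2.$$
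Thus $\Pi_t$ falls by a constant per step until it is $O(1)$, and it stays $O(1)$ afterwards. This takes $O(\delta/\eta)$ steps and moves $\theta_t$ by $O(\delta)$.

Letting $\delta\to0$ slowly, we may begin the remaining analysis at a time $(\Lambda+o(1))/\eta$, at distance $o(1)$ from $z_0$. From that time on, $|y_t|\le s_t\le C$. In particular $|f(\theta_t)|=O(\eta)$.

We also need a lower bound on $s_t$. Let
$$\rho=e^{-\sqrt{\log(1/\eta)}},\qquad n=2\lfloor50\sqrt{\log(1/\eta)}\rfloor,$$
and discard the first $n+1$ steps. Suppose $s_t<\rho^2$. Since $s_{k-1}\le s_k/\sqrt\beta$, we have $s_k<\rho$ for the preceding $n$ steps. On these steps, the matrix in (7) has smallest singular value at least $c/\rho$.

If $|y_k|\ge\sqrt{\eta\rho}$ in the first half of these steps, then $|y|$ grows by a factor of at least $\rho^{-1/2}$ at each later one. This contradicts $|y|\le s$. So $|y_k|<\sqrt{\eta\rho}$ for $n/2$ consecutive steps.

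Each such event has conditional probability $O(\sqrt\rho)$, because a coordinate of $\chi$ has bounded density. Their joint probability is at most $\eta^{20}$. By a union bound we may assume
$$s_t\ge\rho^2=\eta^{o(1)}\quad\text{for all remaining }t\le T/\eta^2.\tag{8}$$
In expectations below, we stop at the first failure of (8).

**Part 2: Dissipation forces the top coordinate to expand.**

Divide time into windows of length $N=\lfloor\eta^{-1/20}\rfloor$. In one window, freeze $K$ at its initial value. Divide $K$, $y$ and $s$ by $\lambda_{\max}(K)$, so that the top eigenvalue is $1$. Then
$$y_{t+1}=(I-K/s_t)y_t+\sqrt\eta\,\chi_t+O(\eta^{0.9}),\tag{9}$$
with $\chi_t$ rescaled in the same way.

In this part the noise is treated as an error of size $\eta^{1/2-o(1)}$. The symbols $\lesssim$ and $\approx$ allow an additive error $O(\eta^{0.4})$. Each relation so marked combines $O(N)$ one-step errors, with coefficients that are $\eta^{-o(1)}$ by (8). Up to $N$ such relations can then be summed with total error $o(1)$.

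Let $P_{\le\nu}$ be the spectral projection of $K$ onto eigenvalues at most $\nu$. From (9),
$$|P_{\le\nu}y_{t+1}|\lesssim\max\{(1-c)|P_{\le\nu}y_t|,\ \nu\}.$$
After discarding $O(1)$ steps of the window, we therefore have
$$|P_{\le\nu}y_t|\lesssim\nu\quad\text{for all }\nu\ge0.\tag{10}$$
These nested bounds, and the idea of following the top coordinate over an oscillation, come from the memoryless analysis in [7].

Define
$$v_t=s_t^2,\qquad x_t=2s_t-1,\qquad k_t=x_t/v_t,\qquad a_t=|y_t|^2,$$
$$E_t=y_t^\top K^{-1}y_t,\qquad \bar E_t=\tfrac12(a_t+E_t)\ge a_t,\qquad q_t=y_t^\top(I-K)y_t/v_t\ge0.$$
Expanding (9) gives
$$E_{t+1}\approx E_t-k_ta_t-q_t.\tag{11}$$
When $\frac12\le s_t\le1$, the inequality $K^2\preceq K$ also gives
$$a_{t+1}\lesssim a_t,\qquad a_{t+1}\lesssim a_t-k_ta_t+q_t,\qquad \bar E_{t+1}\lesssim\bar E_t-k_ta_t.\tag{12}$$

Let $F(s)=4s-2-2\log(2s)\ge0$. As a function of $v=s^2$, its derivative is $k(v)=2v^{-1/2}-v^{-1}\le1$, and $k_t=k(v_t)$. On $(0,1]$, the function $k'(v)=v^{-2}-v^{-3/2}$ is nonnegative, decreasing and convex. For $s_{t-1},s_t\le1$, put
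$$D_t=k_t(v_t-v_{t-1})-F(s_t)+F(s_{t-1})=\int_{v_{t-1}}^{v_t}k'(v)(v-v_{t-1})\,dv\ge0.$$
Since $a_t=\gamma v_t+\beta(v_t-v_{t-1})$, we have the identity
$$k_ta_t=\gamma x_t+\beta\big(F(s_t)-F(s_{t-1})+D_t\big).\tag{13}$$

Finally, let
$$\omega(x)=\frac{\operatorname{artanh}x}{x}-1=\sum_{j\ge1}\frac{x^{2j}}{2j+1}.$$
The next lemma is the key estimate. It controls a run of steps on which the top coordinate contracts.

**Lemma 5.** *Relabel time so that $r=s_0<\frac12\le s_1,\dots,s_n$, and put $Q=\sum_{t=1}^nq_t$. Then $s_t\lesssim\max\{0.9,\,1-r/3\}$ for $1\le t\le n$, and*
$$\gamma\sum_{t=1}^nx_t\,\omega(x_t)\lesssim0.95\,(\beta D_1+Q).\tag{14}$$

*Proof.* Write $a=a_1$, $s^*=\max_{1\le t\le n}s_t$ and $x^*=2s^*-1$.

*Height of the run.* In an eigenbasis of $K$, with eigenvalues $\nu_i$, let $w_i=y_{0,i}^2/r^2$. Then $\sum w_i\le1$ and $y_{1,i}^2\approx w_i(\nu_i-r)^2$. Hence
$$a\lesssim(1-r)^2,\qquad s_1\lesssim\bar s:=\sqrt{r^2+(1-r)^2}\le1-r/2,$$
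$$\bar E_1-a\approx\sum_iw_i(\nu_i-r)^2\,\frac{1-\nu_i}{2\nu_i}.$$

For $\nu_i\ge r$, the coefficient of $w_i$ is at most $\frac12(\nu_i-r)(1-\nu_i)\le\frac14[(1-r)^2-(\nu_i-r)^2]$. The last bracket is also nonnegative for $\nu_i<r$. By (10) and integration by parts, the terms with $\nu_i<r$ contribute
$$\lesssim\int_0^r\frac{(1-\nu/r)^2}{2\nu}\,d(\nu^2)=\frac r3.$$
Therefore $\bar E_1\lesssim\frac34a+\frac14(1-r)^2+\frac r3$.

Set $B=F(s_1)+\bar E_2$ and $H(s)=F(s)+\frac34s^2-2s+1$. Using (12) and $a=s_1^2-\beta r^2$, we get
$$B\lesssim H(s_1)+\beta r^2(k_1-\tfrac34)+\tfrac14(1-r)^2+\tfrac r3.$$
On $[\frac12,\frac23]$ we have $H\le\frac3{16}$ and $k\le\frac34$. On $[\frac23,1]$ the function $H$ increases. Thus $B\lesssim\max\{B_1,B_2\}$, where
$$B_1=\tfrac3{16}+\tfrac14(1-r)^2+\tfrac r3,\qquad B_2=H(\bar s)+\tfrac14\bar s^2+\tfrac r3.$$
Both functions are convex in $r$. Their values are as follows.

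| | $r=0$ | $r=0.3$ | $r=0.5$ |
|---|---|---|---|
| $B_1$ | $0.4375$ | $0.41$ | $<0.417$ |
| $B_2$ | $F(1)=0.6137\ldots$ | $<0.362$ | $<0.388$ |

It follows that
$$B\lesssim F(1)-\tfrac{2r}3\le F(1-\tfrac r3)\quad(r\le0.3),\qquad B\lesssim0.417<F(0.9)\quad(r\ge0.3).\tag{15}$$

We claim by induction that $s_t<1$ and $F(s_t)+\bar E_{t+1}\lesssim B$ throughout the run. If this holds at $t$, then
$$v_{t+1}\le v_t+\bar E_{t+1}<v_t+F(1)-F(s_t)\le1.$$
Convexity gives $F(s_{t+1})-F(s_t)\le k_{t+1}a_{t+1}$, and (12) completes the induction. With (15), this proves the bound on $s_t$.

Note also that $D_1\ge F(r)$, because $F(s_1)\le k_1(v_1-\frac14)$.

*The case $r\le0.3$.* Put $g=\log(0.3/r)$. Sum (13) over $t\ge2$ and use (12) and $\gamma x_1\le0.01$. This gives
$$\gamma\sum x_t\lesssim B+0.01\lesssim\min\{0.625,\ 0.425+0.2g\}.$$
We have $\omega(0.8)<0.374$. Comparing the series of $\omega$ with that of $-\frac12\log(1-x^2)$ gives
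$$\omega(x^*)\lesssim\omega(1-2r/3)\le0.374+g/2.$$
The left side of (14) is therefore $\lesssim0.16+0.39g$.

On the other hand, $F(0.3)>0.22$ and $dF(r)/dg=2-4r\ge0.8$. So $D_1\ge0.22+0.8g$, and (14) follows.

*The case $r\ge0.3$.* Now $x^*\le0.8$. The ratio $\omega(2s-1)/F(s)$ increases on $(\frac12,1)$, since $\omega/x^2$ increases and $F/x^2$ decreases. At $s=0.9$ it is below $0.88$. By (12), (13) and $D_1\ge F(r)$,
$$\gamma\sum x_t\le\sum k_ta_t\lesssim a+Q.$$
Hence
$$\gamma\sum x_t\omega(x_t)\lesssim0.88\,aF(s^*)+0.374\,Q.\tag{16}$$

Let $s^*$ be attained at time $j$. Put $\vartheta=1-\gamma/(4a)\in[0,1)$ and $\phi=\min\{3,1/\vartheta\}$. Since $v_j\ge v_{j-1}$,
$$\tfrac14\le v_j\le a_j/\gamma\lesssim\frac1{4(1-\vartheta)}.$$
Consequently $k_j\le\min\{1,8(v_j-\frac14)\}\lesssim\phi\vartheta$.

Both $v_1-\frac14$ and each later increment $v_t-v_{t-1}$ are at most the corresponding $a_t-\gamma/4$, and $a_t-\gamma/4\lesssim\vartheta a_t$. Convexity of $F$ and (12) now give
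$$F(s^*)\le\sum_{t\le j}k_t(a_t-\tfrac\gamma4)\lesssim\vartheta(a-a_j+Q)+\phi\vartheta(a_j-\tfrac\gamma4)\lesssim\phi\vartheta^2a+Q.$$
Let $\Delta=v_1-r^2=a-\gamma r^2\ge\vartheta a$. Since $a\lesssim0.49$, the right side of (16) is
$$\lesssim0.88\,\phi\,\Delta^2+0.81\,Q.$$

Jensen's inequality gives $D_1\ge\frac12\Delta^2k'(r^2+\frac23\Delta)$. There are two subcases.

- If $a\ge0.05$, then $\phi\le1/0.95$. Also $r^2+\frac23\Delta\lesssim r^2+\frac23(1-r)^2\le\frac5{12}$, so $D_1\ge1.02\Delta^2$.
- If $a<0.05$, then $\phi\le3$. Also $r^2+\frac23\Delta\le\frac{17}{60}$, so $D_1\ge2.9\Delta^2$.

In both subcases $0.88\phi\Delta^2\le0.95\beta D_1$, which proves (14). ∎

Split the window at its first time with $s_t<\frac12$. Call the times before it the *head*, and the times after it the *tail*. If there is no such time, the whole window is the head.

On the tail, Lemma 5 gives $s_t<1$. In (9), the top coordinate is multiplied by $-e^{\kappa_t}$, where
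$$\kappa_t=\log(1/s_t-1)=-2\operatorname{artanh}x_t.$$
Equations (11) and (13) give
$$\tfrac\gamma2\kappa_t\approx E_{t+1}-E_t+\beta\big(F(s_t)-F(s_{t-1})\big)+\beta D_t+q_t-\gamma x_t\omega(x_t).$$
The last term is nonnegative when $x_t<0$. Lemma 5 controls it on each run with $x_t\ge0$. By (8), both $F(s_t)$ and $|\kappa_t|$ are $O(\sqrt{\log(1/\eta)})$. Therefore
$$\tfrac\gamma2\sum_{\rm tail}\kappa_t\ge0.05\sum_{\rm tail}(\beta D_t+q_t)-C\sqrt{\log(1/\eta)}.\tag{17}$$

For every subinterval $I$ of the tail, we likewise have
$$\sum_{t\in I}\kappa_t\ge-C\sqrt{\log(1/\eta)}.\tag{18}$$
Indeed, at most one run is cut at its left end. Its whole contribution is bounded by (14), with $D_1\le F(r)+1$ and $Q\le C$.

**Part 3: The dissipation is $o(N)$.**

On the tail, let $Y_t$ be the coordinate of $y_t/\sqrt\eta$ along a top eigenvector. Then
$$Y_{t+1}=-e^{\kappa_t}Y_t+\chi_t'+O(\eta^{0.4}).$$
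Here $\chi'_t$ is conditionally centered, has variance at least $c$, and is $O(\log(1/\eta))$.

Start with $\varrho=1$ and set $\varrho_{t+1}=\max\{1,\varrho_te^{-\kappa_t}\}$. This sequence is predictable, and $\varrho_t\le N^{o(1)}$ by (18). The variable $X_t=-\varrho_{t+1}e^{\kappa_t}Y_t$ satisfies $|X_t|\ge|\varrho_tY_t|$.

Let $\varphi$ be the even function with $\varphi(0)=0$ whose derivative on $[0,\infty)$ interpolates linearly between the values $0,1,0$ at $0,N^{1/4},N^{1/2}$ and vanishes afterwards. It is nondecreasing in $|x|$ and bounded by $N^{1/2}$.

Call $t$ *exceptional* if $|X_t|\le N^{1/4}/2$. Taylor's formula gives
$$\mathbb E_t\,\varphi(\varrho_{t+1}Y_{t+1})\ge\varphi(\varrho_tY_t)+cN^{-1/4}\mathbf 1_{\{t\text{ exceptional}\}}-N^{-1/2+o(1)}.$$
Summing shows that the expected number of exceptional times is at most $N^{3/4+o(1)}$.

At any other time, both $|Y_t|$ and $e^{\kappa_t}|Y_t|$ are at least $N^{1/4-o(1)}$. Hence
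$$\log(1+|Y_{t+1}|)-\log(1+|Y_t|)=\kappa_t+o(1).$$
At all times, $\log(1+|Y_t|)$ and $|\kappa_t|$ are $O(\log(1/\eta))$. Telescoping gives $\mathbb E\sum_{\rm tail}\kappa_t\le o(N)$. By (17),
$$\mathbb E\sum_{\rm tail}(D_t+q_t)=o(N).$$

The integral formula for $D_t$ shows that $|1-v_{t-1}/v_t|\ge\delta$ implies $D_t\ge c(\delta)>0$. The quantity $a_t/v_t-\gamma=\beta(1-v_{t-1}/v_t)$ is bounded. Therefore $\mathbb E\sum_{\rm tail}|a_t/v_t-\gamma|=o(N)$.

On the head, (11) gives $\sum(k_ta_t+q_t)\le C$ directly. There $k_t\ge c(v_t-\frac14)\ge0$, and
$$\sum(v_t-\tfrac14)a_t=\sum(v_t-\tfrac14)\big(\gamma v_t+\beta(v_t-v_{t-1})\big)\ge\tfrac\gamma4\sum(v_t-\tfrac14)-C.$$
So $\sum(v_t-\frac14)\le C$, and hence $\sum|a_t/v_t-\gamma|\le C$.

Finally, $2a_t/s_t=a_t/v_t+k_ta_t$, and $\sum k_ta_t=-\sum q_t+O(1)$ by (11). Over the whole window we obtain
$$\frac1N\sum q_t\to0,\qquad\frac1N\sum\frac{a_t}{s_t}\to\frac\gamma2\tag{19}$$
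in $L^1$, uniformly over windows.

**Part 4: The drift along the manifold.**

Return to the original units. Let $z_t$ be the nearest point of $\mathcal M$ to $\theta_t$, and write $\theta_t=z_t+\eta n_t$. Then $|n_t|\le Cs_t$, and
$$\nabla\ell(\theta_t)=\eta\nabla^2\ell(z_t)n_t+\tfrac12\eta^2\nabla^3\ell(z_t)[n_t,n_t]+O(\eta^3|n_t|^3).$$
The first term is normal at $z_t$, so it does not change the nearest point. Consequently
$$z_{t+1}-z_t=-\frac{\eta^2}{2s_t}P_{z_t}\nabla^3\ell(z_t)[n_t,n_t]+\eta^{3/2}P_{z_t}\xi_t+o(\eta^2).\tag{20}$$
By Doob's inequality, the accumulated noise term is uniformly $o(1)$ in probability.

Consider a window that starts at $z\in\mathcal M$, and put $\Sigma=N^{-1}\sum n_tn_t^\top/s_t$. Up to relative error $o(1)$, we have $n_t=\gamma^{-1/2}J^\top K^{-3/2}y_t$. In the normalized units of Part 2, $y_t^\top K^{-j}y_t=a_t+O(q_tv_t)$ for $j=1,2$. So (19) gives
$$\operatorname{tr}\Sigma=\frac1{2\lambda(z)}+o(1),\qquad\langle\Sigma,\nabla^2\ell(z)\rangle=\frac12+o(1).$$

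For $z'\in\mathcal M$ we have $\lambda(z')\operatorname{tr}\Sigma\ge\langle\Sigma,\nabla^2\ell(z')\rangle$. Expanding the right side at $z$ yields
$$\Phi(z')\ge\Phi(z)+\langle2P_z\nabla^3\ell(z)[\Sigma],\,z'-z\rangle-C|z'-z|^2-o(1).$$

Subtract the accumulated noise from $z_t$ and interpolate linearly between window endpoints, in the time $\tau=\eta^2t$. By (20), the resulting curve has velocity $-\frac12P_z\nabla^3\ell[\Sigma]+o(1)$. It therefore satisfies (6) with $\int\delta(\tau)\,d\tau\to0$ in probability. Lemma 4 and Grönwall's inequality show that it converges uniformly to the sharpness flow. This also removes the stopping. ∎

### Proof of Lemma 2

Orthogonal changes of the hidden bases preserve the output and the law of (1), so we take $O_l=I$. Constants in this proof are independent of $d$.

**Part 1: Random matrix estimates.**

Let $\mathcal T$ be the space of matrices $\sum_i(\mathbf u_ix_i^\top+y_i\mathbf v_i^\top)$. We use two published bounds, both valid with probability tending to one. The first is
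$$\|\mathbf 1_\Omega-p\mathbf 1\mathbf 1^\top\|\le C\sqrt d$$
[20, Thm. 4.4.5]. The second is the Candès–Recht bound
$$\|P_{\mathcal T}P_\Omega P_{\mathcal T}-pP_{\mathcal T}\|\le C\sqrt{p\mu_0R\log d/d}$$
[19, Thm. 4.1], which holds when the right side is less than $p$. Here $\mu_0$ is the coherence of the singular subspaces, and $\mu_0\le d^{1/3}$ by Assumption 1.

For vectors $u,v$ with sup norm at most $d^{-1/3}$, the first bound gives
$$\|(P_\Omega-p)(uv^\top)\|=\|\operatorname{diag}(u)(\mathbf 1_\Omega-p\mathbf 1\mathbf 1^\top)\operatorname{diag}(v)\|=O(d^{-1/6}).\tag{21}$$
The second shows that the matrices $\mathbf u_i\mathbf v_i^\top$ and $\mathbf N_i$ are orthonormal up to $o(1)$.

We repeatedly use the following consequence of (21). Consider a product of a bounded number of matrices with bounded operator norms. If one factor is of the type (21) and another has bounded Frobenius norm, then the product is $o(1)$ in Frobenius norm.

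**Part 2: Embedding the reduced model.**

Define the affine map $\iota(c,b)$ by
$$W_l=\alpha I+\sum_i(c_{li}-\alpha)\mathbf v_i\mathbf v_i^\top\quad(l<L),\qquad W_L=\sum_i(c_{Li}\mathbf u_i\mathbf v_i^\top+b_i\mathbf N_i).$$
It sends the reduced initial state to $\theta_0$. All estimates below are uniform for $\zeta$ in a compact set.

Multiplying the layers gives (5) at $\iota\zeta$. Hence
$$f(\iota\zeta)=\sum_ie_iP_\Omega(\mathbf u_i\mathbf v_i^\top)+o(1).\tag{22}$$

Let $\mathbf v_0$ be a uniformly random unit vector orthogonal to $\mathbf v_1,\dots,\mathbf v_R$. It has sup norm at most $d^{-1/3}$ with probability $1-o(1)$. For $i\ge1$ and $j\ge0$, let $Z_{ij}$ be $P_\Omega(\mathbf u_i\mathbf v_j^\top)$ normalized to unit length.

The $l$-th block of $J^\top Z$ is $(W_L\cdots W_{l+1})^\top Z(W_{l-1}\cdots W_1)^\top$. Substituting $Z_{ii}=\sqrt p\,\mathbf u_i\mathbf v_i^\top+\sqrt{1-p}\,\mathbf N_i+o(1)$ and using (22), we get
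$$J^\top Z_{ii}=\sqrt p\,D\iota\,\nabla e_i+o(1),\qquad\nabla\ell(\iota\zeta)=D\iota\,\nabla\big(\tfrac p2|e|^2\big)+o(1).\tag{23}$$

Next, $K=P_\Omega\mathcal SP_\Omega$, where
$$\mathcal SZ=\sum_l(W_L\cdots W_{l+1})(W_L\cdots W_{l+1})^\top Z\,(W_{l-1}\cdots W_1)^\top(W_{l-1}\cdots W_1).$$
Setting $b=0$ changes $\mathcal S$ by $o(1)$ in operator norm. At $b=0$, the operator $\mathcal S$ equals $\alpha^{2L-2}I$ on $\mathcal T^\perp$. On $\mathcal T$ it has the following eigenvalues:

- $S_{ij}$ on $\mathbf u_i\mathbf v_j^\top$, for $i\ge1$ and $j\ge0$;
- $\prod_{k<L}c_{kj}^2\le S_{jj}$ on $u\mathbf v_j^\top$, for $j\ge1$ and $u$ orthogonal to all $\mathbf u_i$.

The map $p^{-1/2}P_\Omega$ is an isometry on $\mathcal T$ up to $o(1)$. Apply this to $\mathcal S-\alpha^{2L-2}I$, and note that $S_{i0}\ge\alpha^{2L-2}$. At $\iota\zeta$ we obtain
$$
\begin{gathered}
K\succeq\big((1-p)\alpha^{2L-2}-o(1)\big)I,\qquad \lambda=\bar\lambda+o(1),\\
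\psi_{Z_{ij}}=(1-p)\alpha^{2L-2}+pS_{ij}+o(1).
\end{gathered}\tag{24}
$$

Every term of $\nabla\psi_Z$ contains two factors of $Z$ or $Z^\top$. By Part 1, we may therefore replace $Z_{ij}$ by $\sqrt p\,\mathbf u_i\mathbf v_j^\top$ and set $b=0$ when computing this gradient.

For $j\ge1$, the result is $pD\iota\nabla S_{ij}$. For $j=0$ there are also bounded multiples of $\mathbf v_0\mathbf v_0^\top$. The mean of that matrix has Frobenius norm $(d-R)^{-1/2}$. In both cases,
$$\mathbb E_{\mathbf v_0}\nabla\psi_{Z_{ij}}(\iota\zeta)=p\,D\iota\,\nabla S_{ij}+o(1).\tag{25}$$

**Part 3: Comparing the flows.**

The layers have bounded operator norms near the embedded reduced trajectories. So, on balls of a fixed Frobenius radius around these trajectories, $f$ and its first three derivatives are bounded independently of $d$. By (24), we can choose the radius so that $K\succeq\mu I$ there, with $\mu>0$ independent of $d$.

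By (23) and Grönwall's inequality, gradient flow and its velocity are within $o(1)$ of their embedded reduced counterparts on every bounded time interval. In the ball around the embedded limit point,
$$\tfrac d{d\tau}|f|\le-\sqrt\mu\,|\nabla\ell|.$$
So the remaining length is at most $|f|/\sqrt\mu$. Taking a long enough time interval proves uniform closeness for all time, convergence of the lengths, and convergence to a point $z_0\in\mathcal M$.

Now let $\hat z=\iota\zeta$ along the reduced sharpness flow. By (22), $f(\hat z)=o(1)$. The normal space of $\{e=0\}$ is spanned by the $\nabla e_i$, which are orthogonal and have norm at least $A$. Equations (23)–(25) therefore give
$$-4\dot{\hat z}=\hat G+J(\hat z)^\top\Xi+o(1).$$
Here $\Xi$ is bounded, and $\hat G$ is an average of gradients $\nabla\log\psi_Z(\hat z)$ with $\psi_Z(\hat z)=\lambda(\hat z)+o(1)$.

For nearby $z'\in\mathcal M$,
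$$|J(\hat z)(z'-\hat z)|\le C|z'-\hat z|^2+o(1).$$
Taylor expansion of the functions $\log\psi_Z\le\Phi$ now gives (6) with $\delta=o(1)$. By Lemma 4, the sharpness flow from $z_0$ stays within $o(1)$ of $\hat z$. In particular it exists on all of $[0,T]$, and (5) holds along it. ∎

### Proof of Lemma 3

**Part 1: Learning.**

The modes decouple under the reduced gradient flow. Write $x=c_{Li}$. Each $c_{li}^2-x^2$ is conserved, so $c_{li}=\sqrt{\alpha^2+x^2}$ for $l<L$. Thus
$$\dot x=-pe_i(\alpha^2+x^2)^{(L-1)/2},\qquad\dot b_i=-pe_iA.$$
Since $e_i<0$, all coordinates increase. Moreover $x^L\le m_i\le\sigma_i$ and $b_i\le A\alpha^{1-L}x=O(1)$. This bounds the length and gives $\alpha^{L-1}b_i\to0$.

The time needed to reach a fixed level $\bar x\in(0,\sigma_i^{1/L})$ is
$$\int_0^{\bar x}\frac{dx}{p(\sigma_i-m_i-Ab_i)(\alpha^2+x^2)^{(L-1)/2}}=\frac{1+o(1)}{p\sigma_i}\int_0^1\frac{dx}{(\alpha^2+x^2)^{(L-1)/2}}.$$
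The equality holds because the last integral diverges as $\alpha\to0$, while its part outside any neighborhood of $0$ stays bounded.

The leading term does not depend on $\bar x$, and the $\sigma_i$ are distinct. So mode $i$ is arbitrarily close to complete before mode $i+1$ becomes visible. This proves convergence to the polygonal path. At the endpoint, $c_{li}\to\sigma_i^{1/L}$ as $\alpha\to0$.

**Part 2: Unlearning.**

On $\{e=0\}$ we have $b=(\sigma-m)/A$. Let $G$ be the convex combination of active $c$-gradients of $\log\bar\lambda$ that drives the flow. Put $g_{li}=c_{li}G_{li}$. Every monomial of $S_{ij}$ is nonnegative and has degree at most two in $c_{li}$, so $0\le g_{li}\le2$.

Take the inner product of the flow equation with the tangent vector that scales $c_{li}$ and adjusts $b_i$. In the time $\bar\tau=A^2\tau$, this gives
$$\frac d{d\bar\tau}\big(m_i^2+A^2c_{li}^2\big)=-\frac{g_{li}}2\in[-1,0].\tag{26}$$
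In particular, the flow is bounded and exists for all time.

Pass to a subsequence of $\alpha\to0$ along which $m_i^2+A^2c_{1i}^2$ converges locally uniformly. Write the limit as $\nu_i^2$, with $\nu_i\ge0$. It is Lipschitz and nonincreasing, and $\nu_i(0)=\sigma_i$.

The function $\bar\lambda$ does not increase, so $S_{ii}=\sum_lm_i^2/c_{li}^2\le C$. As long as $m_i$ is bounded below, each $c_{li}$ is therefore bounded below. Since their product is bounded, each is also bounded above. Hence $m\to\nu$ uniformly on every compact interval before the first zero of $\min_i\nu_i$. We work on such an interval.

The function $\log\bar\lambda$ is convex in $\log c$, because it is a maximum of log-sum-exp functions. The array $g$ is a subgradient in these coordinates. Fix $m^\circ\in(0,\infty)^R$ and let $c^\circ_{li}=(m_i^\circ)^{1/L}$. Then
$$\log\bar\lambda(c^\circ)-\log\bar\lambda(c)\ge\sum_{l,i}g_{li}\log(c^\circ_{li}/c_{li}).$$

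We bound the left side as in the fully observed problem [22]. Directly, $\bar\lambda(c^\circ)\to pL(\max_i m_i^\circ)^{2-2/L}$. The arithmetic–geometric mean inequality applied to $S_{ii}$ gives $\bar\lambda(c)\ge pL(\max_im_i)^{2-2/L}$. Substituting (26) on the right side, we obtain
$$\Big(1-\frac1L\Big)\log\frac{\max_im_i^\circ}{\max_im_i}+o(1)\ \ge\ -\sum_i(m_i^2)'\log\frac{m_i^\circ}{m_i}-A^2\sum_{l,i}(c_{li}^2)'\log\frac{c_{li}^\circ}{c_{li}}.$$

The first sum is the time derivative of a smooth function of $m$. The second sum is the time derivative of a bounded function of $c$. We may therefore integrate over any subinterval, let $\alpha\to0$, and differentiate again. Doing so for a countable dense set of $m^\circ$ shows that, at almost every time,
$$\max_i\log m_i^\circ-\max_i\log\nu_i\ge\sum_i\frac{-(\nu_i^2)'}{1-1/L}\,(\log m_i^\circ-\log\nu_i)\quad\text{for all }m^\circ.$$

The numbers $-(\nu_i^2)'/(1-1/L)$ thus form a subgradient of the maximum function. In other words, they form a probability vector supported on the largest $\nu_i$.

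So a coordinate decreases only while it is maximal, and the maximum never increases. This forces $\nu_i=\min\{\sigma_i,\max_j\nu_j\}$. Summing the derivatives gives
$$\sum_i\nu_i^2=|M|^2-(1-1/L)\bar\tau.$$
All coordinates therefore first vanish together, at
$$\bar\tau_*=\frac{L|M|^2}{L-1}=A^2\eta^2t_*,$$
and before that time $\nu_i=\min\{\sigma_i,h(\bar\tau/\bar\tau_*)\}$. The limit does not depend on the subsequence.

Finally, (26) gives $m_i(\bar\tau)^2\le\nu_i(\bar\tau_*-\epsilon)^2+o(1)$ for all $\bar\tau\ge\bar\tau_*-\epsilon$. Letting $\epsilon\to0$ proves uniform convergence on $[0,\infty)$. ∎

### Proof of Theorem 1

Choose $\alpha$ small using Lemma 3. Put $T=U\eta^2t_*$, which depends on neither $\eta$ nor $d$. Take $d$ large in Lemma 2, and then $\eta$ small in Lemma 1.

Along gradient flow, (5) and Lemma 3 show that the output follows the polygonal path through $M_1,\dots,M_R$ and then remains near $M$. The length $\Lambda$ is bounded in terms of $L$, $p$ and $\sigma$. Lemma 1 transfers this to the iterates. This proves statement 1, and also statement 2 for $t\le\Lambda/\eta$.

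Along the sharpness flow, $Ab_i=\sigma_i-m_i$. With $X=\sum_im_i\mathbf u_i\mathbf v_i^\top$, equation (5) becomes
$$W=X+\frac{(P_\Omega-p)(M-X)}{1-p}+o(1)=P_\Omega M+P_{\Omega^c}\frac{X-pM}{1-p}+o(1).$$
By Lemma 3, the matrix $X$ at time $\eta^2t$ is uniformly close to $M^{(t/t_*)}$. Lemma 1 then gives the rest of statement 2. Statement 3 is the last assertion of Lemma 1. ∎

## References

[1] J. Cao, C. Qian, Y. Huang, D. Chen, Y. Gao, J. Dong, D. Guo, and X. Qu, "A dynamics theory of implicit regularization in deep low-rank matrix factorization," arXiv:2212.14150, 2022.

[2] S. Arora, N. Cohen, W. Hu, and Y. Luo, "Implicit regularization in deep matrix factorization," in *Proc. NeurIPS*, 2019.

[3] A. M. Saxe, J. L. McClelland, and S. Ganguli, "Exact solutions to the nonlinear dynamics of learning in deep linear neural networks," arXiv:1312.6120, 2013.

[4] G. Gidel, F. Bach, and S. Lacoste-Julien, "Implicit regularization of discrete gradient dynamics in linear neural networks," in *Proc. NeurIPS*, 2019.

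[5] Z. Li, Y. Luo, and K. Lyu, "Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning," arXiv:2012.09839, 2020.

[6] A. Jacot, F. Ged, B. Şimşek, C. Hongler, and F. Gabriel, "Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity," arXiv:2106.15933, 2021.

[7] S. Arora, Z. Li, and A. Panigrahi, "Understanding gradient descent on the edge of stability in deep learning," in *Proc. ICML*, 2022.

[8] K. Lyu, Z. Li, and S. Arora, "Understanding the generalization benefit of normalization layers: Sharpness reduction," in *Proc. NeurIPS*, 2022.

[9] J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee, "Understanding optimization in deep learning with central flows," arXiv:2410.24206, 2024.

[10] C. Josz, "Implicit regularization of normalized gradient descent," arXiv:2602.08177, 2026.

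[11] Y. Fong and H. Yang, "Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal," arXiv:2608.20638, 2026.

[12] K. Loh, J. D. Mireles James, M. Tao, and Z. Xu, "The dynamics of RMSProp beyond the stability threshold," arXiv:2610.30078, 2026.

[13] L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui, "Flat minima generalize for low-rank matrix recovery," arXiv:2203.03756, 2022.

[14] K. Gatmiry et al., "The inductive bias of flatness regularization for deep matrix factorization," arXiv:2306.13239, 2023.

[15] M. Matveev, V. Fojtik, H.-H. Chou, G. Kutyniok, and J. Maly, "Conflicting biases at the edge of stability: Norm versus sharpness regularization," arXiv:2505.21423, 2025.

[16] H. K. Prakash and C. H. Martin, "Grokking and generalization collapse: Insights from HTSR theory," arXiv:2506.04434, 2025.

[17] K. Lyu et al., "Dichotomy of early and late phase implicit biases can provably induce grokking," arXiv:2311.18817, 2023.

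[18] L. Wu, Q. Wang, and C. Ma, "Global convergence of gradient descent for deep linear residual networks," in *Proc. NeurIPS*, 2019.

[19] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Foundations of Computational Mathematics*, vol. 9, pp. 717–772, 2009.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[22] R. Mulayoff and T. Michaeli, "Unique properties of flat minima in deep networks," in *Proc. ICML*, 2020.
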